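\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mvec}[1]{{\boldsymbol{#1}}}
\newcommand{\va}{\mvec{a}}\newcommand{\vb}{\mvec{b}}\newcommand{\vc}{\mvec{c}}
\newcommand{\vp}{\mvec{p}}\newcommand{\vq}{\mvec{q}}\newcommand{\vs}{\mvec{s}}
\newcommand{\vu}{\mvec{u}}\newcommand{\vv}{\mvec{v}}\newcommand{\vw}{\mvec{w}}
\newcommand{\vx}{\mvec{x}}\newcommand{\vz}{\mvec{z}}\newcommand{\vW}{\mvec{W}}
\newcommand{\vxi}{\mvec{\xi}}
\newcommand{\Cr}{\mathcal{C}_r}\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Short Proofs of the Recovery Guarantees for Compression-based Phase Retrieval}
\author{Claude}
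\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive phase retrieval asks for a structured complex vector, given the magnitudes of a small number of linear measurements. Bakhshizadeh, Maleki and Jalali proposed COPER, a least-squares search over the codebook of a compression code. Their main theorem bounds its error in terms of the rate and the distortion of the code. In this paper, a short proof of a stronger bound is given. After a suitable normalization, the residual vector of every codeword has a density bounded by one. The probability that a wrong codeword fits the data is therefore at most the volume of a Euclidean ball. No eigenvalues, Laplace transforms of quartic forms, or Gaussian tail estimates are needed. The same normalization, together with one moment calculation, proves the convergence theorem for the iterative algorithm GD-COPER and enlarges its guaranteed region of convergence. All proofs are self-contained.
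\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a signal $\vx$ from a compact set $\Q\subset\mathbb{C}^n$ is observed through
\[
\mvec{y}=|A\vx|,
\]
where $A\in\mathbb{C}^{m\times n}$ has rows $\va_1^*,\dots,\va_m^*$ and the modulus is taken entrywise. Bakhshizadeh, Maleki and Jalali \cite{BMJ} showed that any compression code for $\Q$ can be turned into a recovery method. For Gaussian $A$, it is enough that $m$ exceed a dimension determined by the code. Their analysis is fairly long, mostly because the loss function is quartic in the entries of $A$. This suggests two questions:
\begin{enumerate}
\item Can the recovery guarantee be proved without computing with the quartic loss?
\item Can the same approach shorten the analysis of the associated gradient method?
\end{enumerate}
We answer both affirmatively. Below we recall the setting, describe the simplifications, and identify the ideas taken from earlier work.

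\subsection{Background on compression algorithms}
A compression code of rate $r$ is a pair of maps $\mathcal{E}_r:\mathbb{C}^n\to\{0,1\}^r$ and $\mathcal{D}_r:\{0,1\}^r\to\mathbb{C}^n$. Its codebook and its distortion are
\[
\Cr\triangleq\mathcal{D}_r(\mathcal{E}_r(\Q)),\qquad
\delta\triangleq\sup_{\vx\in\Q}\|\vx-\mathcal{D}_r(\mathcal{E}_r(\vx))\|,
\]
where $\|\cdot\|$ is the Euclidean norm. In particular, $|\Cr|\le2^r$. For a family $\mathcal{F}$ of codes, let $r(\delta)$ be the least rate at which the distortion is below $\delta$. The $\alpha$-dimension of $\mathcal{F}$ \cite{JM} is
\[
\dim_\alpha(\mathcal{F})\triangleq\limsup_{\delta\to0}\frac{r(\delta)}{\log_2(1/\delta)}.
\]

\subsection{Summary of our contributions}
The COPER estimate of \cite{BMJ} is any
\begin{equation}\label{eq:coper}
\hat{\vx}\in\arg\min_{\vc\in\Cr}d_A(\vc),\qquad
d_A(\vc)\triangleq\sum_{k=1}^m\big(|\va_k^*\vx|^2-|\va_k^*\vc|^2\big)^2.
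\end{equation}
Its error is measured by $\dist(\vx,\vc)\triangleq\min_\theta\|\ee^{i\theta}\vx-\vc\|$. We work instead with
\[
\rho(\vc)\triangleq\min_\theta\|\ee^{i\theta}\vx-\vc\|\cdot\max_\theta\|\ee^{i\theta}\vx-\vc\|.
\]
The squares of the two factors are $\|\vx\|^2+\|\vc\|^2\mp2|\vx^*\vc|$. Hence
\begin{equation}\label{eq:rho}
\max\big\{\dist(\vx,\vc)^2,\ \|\vx\|\dist(\vx,\vc)\big\}\le\rho(\vc)\le(\|\vx\|+\|\vc\|)\dist(\vx,\vc).
\end{equation}

The main observation is that the residuals $|\va_k^*\vx|^2-|\va_k^*\vc|^2$, divided by $\rho(\vc)$, have densities bounded by one. Thus $d_A(\vc)$ can be small only if a random vector with bounded density falls in a small ball. This yields the main theorem of \cite{BMJ}, which is Theorem 1 there. The original proof uses six lemmas and a concentration theorem. It evaluates the Laplace transform of a squared residual by a change of variables in a double integral, and bounds the result with a Gaussian tail inequality. It then converts eigenvalues of $\vx\vx^*-\vc\vc^*$ into distances. Here the first two steps are replaced by the volume of a ball, and \eqref{eq:rho} makes the third unnecessary. Only one short lemma is used.

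We also prove \cite[Theorem 2]{BMJ}, which concerns projected gradient descent on $d_A$ (GD-COPER). The difficulty there is that the gradient is a sum of heavy-tailed terms. In \cite{BMJ} these terms are truncated, and their moment generating functions are estimated uniformly in the truncation level. We bound a single moment of the untruncated sum by a geometric series.

Both arguments give more than the original statements. For COPER, the distance to a unit-norm signal is bounded by a multiple of $\delta$ rather than $\sqrt\delta$. For GD-COPER, any fixed positive correlation between the initial codeword and the signal suffices.

\subsection{Related work}
The closest work is \cite{BMJ}, and we know of no other proof of its two guarantees. We keep its outer structure. The comparison of the minimizer with the compressed signal, followed by a union bound, goes back to Jalali and Maleki \cite{JM} for linear measurements. The treatment of the projection step follows \cite{BMJ} and Beygi et al.\ \cite{BJMM}. The fact that a residual is a linear combination of two independent $\chi^2(2)$ variables is also in \cite{BMJ}.

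The quantity $\rho$ is known. Eldar and Mendelson \cite{EM} use its real version $\|\vx-\vc\|\|\vx+\vc\|$. It equals the nuclear norm of $\vx\vx^*-\vc\vc^*$; see Balan and Zou \cite{BZ}. Estimating a small-ball probability by a density bound times a volume is standard; see Rudelson and Vershynin \cite{RV}. For real signals, Riegler and Taub\"ock \cite{RT} used a small-ball estimate for the residuals to prove identifiability when $m$ exceeds the lower Minkowski dimension. Their estimate carries a logarithmic factor and depends on $n$, so it does not give the COPER bound.

Up to constants, our heavy-tailed inequality is also known \cite{BR,KC,BMP}. The proof in \cite{BMP} streamlines and generalizes the truncation argument of \cite{BMJ}. The idea of cutting off a divergent Taylor series, rather than a random variable, comes from the cumulant method of Bentkus and Rudzkis \cite{BR}, surveyed in \cite{DJS}. We apply it directly to moments. Finally, the rescaling that improves the initialization condition is familiar from projected power methods \cite{YZ,LLGHS}. None of these results is assumed in our proofs.

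\subsection{Organization of the paper}
Section \ref{sec:coper} treats COPER, and Section \ref{sec:gd} treats GD-COPER. Section \ref{sec:assumptions} comments on the hypotheses. The three lemmas are proved in Section \ref{sec:proofs}.

\section{Theoretical Guarantees of COPER}\label{sec:coper}
Fix $\vx\in\Q$ and a code of rate $r$ and distortion $\delta$. Write $\tilde{\vx}\triangleq\mathcal{D}_r(\mathcal{E}_r(\vx))$. We work under the assumptions used in \cite{BMJ}:
\begin{enumerate}
\item The signal and its compressed version satisfy $\|\vx\|\le1$ and $\|\tilde{\vx}\|\le1$.
\item The entries of $A$ are independent, with independent standard normal real and imaginary parts.
\end{enumerate}

\begin{thm}\label{thm:main}
For all $\tau_1,\tau_2>0$, every solution $\hat{\vx}$ of \eqref{eq:coper} satisfies
\begin{equation}\label{eq:main}
\inf_\theta\|\ee^{i\theta}\vx-\hat{\vx}\|^2\le\rho(\hat{\vx})\le16\,\frac{1+\tau_2}{\sqrt{\tau_1}}\,m\delta
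\end{equation}
with probability at least
\begin{equation}\label{eq:prob}
1-2^r\Big(\frac{2\pi\ee\tau_1}{m}\Big)^{m/2}-\ee^{-2m\tau_2}.
\end{equation}
\end{thm}

Before the proof, we record what the theorem says about the number of measurements.

\begin{coro}\label{cor:dim}
Let $\kappa=\dim_\alpha(\mathcal{F})$. Fix an integer $m>\kappa$ and $0<\epsilon<1-\kappa/m$. If COPER uses the code of rate $r(\delta)$, then $\PP(\rho(\hat{\vx})\le\delta^\epsilon)\to1$ as $\delta\to0$.
\end{coro}

\begin{proof}
Take $\tau_2=\ln(1/\delta)$ and $\sqrt{\tau_1}=16m(1+\tau_2)\delta^{1-\epsilon}$. Since $2^{r(\delta)}\le\delta^{-\kappa-o(1)}$, the failure probability is at most $\delta^{m(1-\epsilon)-\kappa-o(1)}+\delta^{2m}$, which tends to zero.
\end{proof}

\begin{rem}
Theorem 1 of \cite{BMJ} bounds the left side of \eqref{eq:main} with $16\sqrt3$ in place of $16$. Its first failure term, $2^r\ee^{\frac m2(\ln(2\pi\ee)+\ln\tau_1-\ln m)}$, equals ours. Its second, $\ee^{-2m(\tau_2-\ln(1+\tau_2))}$, is larger than ours. So Theorem \ref{thm:main} implies that result for every choice of the parameters.
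\end{rem}

\begin{rem}
By \eqref{eq:rho}, the right side of \eqref{eq:main} also bounds $\|\vx\|\dist(\vx,\hat{\vx})$. For a unit-norm signal, it therefore controls the distance itself as well as its square.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\rho(\vc)=0$, then $\vc$ equals $\vx$ up to a phase, and $d_A(\vc)=0$. Otherwise, define $\vW(\vc)\in\mathbb{R}^m$ by
\begin{equation}\label{eq:W}
W_k(\vc)\triangleq\frac{|\va_k^*\vx|^2-|\va_k^*\vc|^2}{\rho(\vc)},
\qquad\text{so that}\qquad
\sqrt{d_A(\vc)}=\rho(\vc)\|\vW(\vc)\|.
\end{equation}
The coordinates $W_k(\vc)$ are independent. By Lemma \ref{lem:residual}, each has a density bounded by one and satisfies $\EE\,\ee^{|W_k(\vc)|/4}\le2$.

The density of $\vW(\vc)$ is then bounded by one as well, and so
\[
\PP\big(\|\vW(\vc)\|^2\le\tau_1\big)
\le\operatorname{vol}\{\vw\in\mathbb{R}^m:\|\vw\|^2\le\tau_1\}
\le\int_{\mathbb{R}^m}\ee^{\frac m2\left(1-\|\vw\|^2/\tau_1\right)}d\vw
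=\Big(\frac{2\pi\ee\tau_1}{m}\Big)^{m/2}.
\]
Since $\|\vW(\vc)\|\le\sum_k|W_k(\vc)|$, we have $\EE\,\ee^{\|\vW(\vc)\|/4}\le2^m$. Markov's inequality gives
\[
\PP\big(\|\vW(\vc)\|>8m(1+\tau_2)\big)\le2^m\ee^{-2m(1+\tau_2)}\le\ee^{-2m\tau_2}.
\]
Apply the first estimate to every codeword with $\rho(\vc)>0$, and the second to $\tilde{\vx}$ if $\rho(\tilde{\vx})>0$. With probability at least \eqref{eq:prob}, the minimality of $\hat{\vx}$ gives
\[
\sqrt{\tau_1}\,\rho(\hat{\vx})\le\sqrt{d_A(\hat{\vx})}\le\sqrt{d_A(\tilde{\vx})}\le8m(1+\tau_2)\,\rho(\tilde{\vx}).
\]
By \eqref{eq:rho}, $\rho(\tilde{\vx})\le2\delta$ and $\dist(\vx,\hat{\vx})^2\le\rho(\hat{\vx})$. This proves \eqref{eq:main}.
\end{proof}

\section{Theoretical Guarantees of GD-COPER}\label{sec:gd}
In this section $A$ is as before. Following \cite{BMJ}, we assume that $\vx$ and all codewords have norm one, and that $\ee^{i\theta}\vx\in\Q$ for every $\theta$. GD-COPER is the iteration
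\begin{equation}\label{eq:gd}
\vs_{t+1}=\vz_t-\frac1{8m}\nabla d_A(\vz_t),\qquad
\vz_{t+1}\in\arg\min_{\vc\in\Cr}\|\vc-\vs_{t+1}\|,
\end{equation}
where
\[
\nabla d_A(\vz)=2\sum_{k=1}^m\big(|\va_k^*\vz|^2-|\va_k^*\vx|^2\big)\va_k\va_k^*\vz.
\]
Let $\vx_t=\ee^{i\theta_t}\vx$, where $\theta_t$ minimizes $\|\vz_t-\ee^{i\theta}\vx\|$. For $\vz_t\in\Cr$, put
\[
\Delta_t\triangleq\|\vz_t-\vx_t\|,\qquad
\omega_t\triangleq|\vx^*\vz_t|=\vx_t^*\vz_t=1-\Delta_t^2/2.
\]

\begin{thm}\label{thm:gd}
Let $\epsilon\ge2500\,m^{-1/3}$. With probability at least $1-2^{3r}\ee^{-\sqrt{m\epsilon}/50}$, the following holds for every initial point and every $t$ with $\vz_t\in\Cr$, in particular for every $t\ge1$:
\begin{equation}\label{eq:gd1}
\|\vz_{t+1}-\vx_t\|\le(\Delta_t+\epsilon)\Delta_t+3\delta.
\end{equation}
On the same event, if $\omega_t>0$, then also
\begin{equation}\label{eq:gd2}
\|\vz_{t+1}-\vx_t\|\le\frac{\epsilon}{\omega_t}\Delta_t+3\delta.
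\end{equation}
\end{thm}

Inequality \eqref{eq:gd1} is \cite[Theorem 2]{BMJ}, with the absolute constants there equal to $C_1=1/50$, $C_2=2500$ and $C_3=1$. The additional inequality \eqref{eq:gd2} has the following consequence.

\begin{coro}\label{cor:gd}
Let $0<\omega\le1$, $\delta\le1/6$, and $m\ge C\max\{\omega^{-3},r^2/\omega\}$, where $C$ is a sufficiently large absolute constant. With probability at least $1-\ee^{-\sqrt{m\omega}/200}$, every run of \eqref{eq:gd} that starts at a codeword with $|\vx^*\vz_0|\ge\omega$ satisfies
\[
\dist(\vx,\vz_T)\le\sqrt2\cdot2^{-T}+6\delta\qquad\text{for all }T\ge0.
\]
\end{coro}

\begin{proof}
Take $\epsilon=\omega/4$. For large $C$, this value is admissible and $3r\ln2\le\sqrt{m\omega}/200$, which gives the stated probability. Note that $\Delta_{t+1}\le\|\vz_{t+1}-\vx_t\|$ and $\Delta_0\le\sqrt2$. By \eqref{eq:gd2}, $\Delta_1\le\Delta_0/4+3\delta\le1$. Whenever $\Delta_t\le1$, we have $\omega_t\ge1/2$, and hence $\Delta_{t+1}\le\Delta_t/2+3\delta\le1$. So $\Delta_{t+1}\le\Delta_t/2+3\delta$ for all $t\ge0$, and the claim follows by iteration.
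\end{proof}

\begin{rem}
Corollary 2 of \cite{BMJ} requires $\Delta_0<1$, that is, an initial correlation above $1/2$. Corollary \ref{cor:gd} allows any fixed positive correlation, with the same order $r^2$ of measurements. We have not optimized the constants.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
For a unit vector $\vz$, define $\vxi(\vz)$ by
\begin{equation}\label{eq:xi}
\vz-\frac1{8m}\nabla d_A(\vz)=\vx\vx^*\vz+\vxi(\vz).
\end{equation}
Lemma \ref{lem:gradient} and a union bound show that, with the stated probability,
\begin{equation}\label{eq:event}
2\Re\big((\vc'-\vc)^*\vxi(\vz)\big)\le\epsilon\,\dist(\vx,\vz)\,\|\vc'-\vc\|
\qquad\text{for all }\vc,\vc',\vz\in\Cr.
\end{equation}
Suppose that \eqref{eq:event} holds, and choose a codeword $\vc$ with $\|\vc-\vx_t\|\le\delta$. All codewords have the same norm, so $\vz_{t+1}$ is a nearest codeword to $\beta\vs_{t+1}$ for every $\beta>0$. Expanding $\|\beta\vs_{t+1}-\vz_{t+1}\|^2\le\|\beta\vs_{t+1}-\vc\|^2$ gives
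\[
\|\vz_{t+1}-\vc\|^2\le2\Re\big((\vz_{t+1}-\vc)^*(\beta\vs_{t+1}-\vc)\big).
\]
Since $\vx\vx^*\vz_t=\omega_t\vx_t$, we have
\[
\beta\vs_{t+1}-\vc=(\vx_t-\vc)+(\beta\omega_t-1)\vx_t+\beta\vxi(\vz_t).
\]
Use the Cauchy--Schwarz inequality for the first two terms and \eqref{eq:event} for the third. This gives $\|\vz_{t+1}-\vc\|\le2\delta+2|\beta\omega_t-1|+\beta\epsilon\Delta_t$, and therefore
\[
\|\vz_{t+1}-\vx_t\|\le3\delta+2|\beta\omega_t-1|+\beta\epsilon\Delta_t.
\]
The choices $\beta=1$ and $\beta=1/\omega_t$ yield \eqref{eq:gd1} and \eqref{eq:gd2}, respectively.
\end{proof}

\section{Discussion of our assumptions}\label{sec:assumptions}
The bound $\|\tilde{\vx}\|\le1$ is used in the proof of \cite[Theorem 1]{BMJ}, although it is not listed among the hypotheses there. For $\delta\le1$ we can dispense with it. We always have $\|\tilde{\vx}\|\le1+\delta$, so $\rho(\tilde{\vx})\le(2+\delta)\delta$. Our proof then gives \eqref{eq:main} with the constant $8(2+\delta)\le24$, which is still below $16\sqrt3$. Larger distortions are of no interest, since the single codeword $\mvec{0}$ has distortion at most one. Some restriction of this kind is necessary. If $\Q=\{\mvec{0}\}$ and the only codeword has norm $\delta$, then the squared error is $\delta^2$, which exceeds any fixed multiple of $\delta$ when $\delta$ is large.

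The density bound relies on the measurements being complex. For real Gaussian measurements, the exponential variables in Lemma \ref{lem:residual} become $\chi^2(1)$ variables, whose density is unbounded.

Finally, Theorem \ref{thm:gd}, like its counterpart, assumes an exact normalization and an exact projection. The perturbed versions studied in \cite{BMJ} are not treated here.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
Let $\va$ have the distribution of the vectors $\va_k$. Let $U$ and $V$ be independent $\chi^2(2)$ variables. They have density $\frac12\ee^{-u/2}$ on $u>0$, so $\EE\,\ee^{U/4}=2$ and $\EE U^j=2^jj!$. The law of $\va$ is invariant under unitary maps. Hence, for orthogonal vectors $\vp$ and $\vq$, the pair $(|\va^*\vp|^2,|\va^*\vq|^2)$ has the law of $(\|\vp\|^2U,\|\vq\|^2V)$.

\subsection{Heavy-tailed concentration}
The following lemma is needed only for Theorem \ref{thm:gd}.

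\begin{lem}\label{lem:heavy}
Let $X_1,\dots,X_m$ be independent real random variables with mean zero and $\EE|X_k|^j\le(j!)^2$ for all integers $j\ge2$. Then $S=\sum_kX_k$ satisfies
\[
\PP(|S|>60h^2)\le\ee^{-h}\qquad\text{for every }h\ge m^{1/3}.
\]
\end{lem}

\begin{proof}
Since $h\ge1$, there is an even integer $p\in[h,2h]$. Put $\lambda=1/(2p)$. By the multinomial theorem and independence,
\[
\frac{\lambda^p}{p!}\EE S^p
=\sum_{j_1+\dots+j_m=p}\ \prod_{k=1}^m\frac{\lambda^{j_k}\EE X_k^{j_k}}{j_k!}
\le\Big(1+\sum_{j=2}^pj!\,\lambda^j\Big)^m.
\]
In the last sum each term is at most half of the previous one, so that sum is at most $4\lambda^2=p^{-2}$. As $m\le p^3$, we obtain $\EE S^p\le p!\,(2p)^p\ee^{m/p^2}\le(2\ee p^2)^p$. Markov's inequality gives $\PP(|S|>2\ee^2p^2)\le\ee^{-p}\le\ee^{-h}$. Finally, $2\ee^2p^2\le8\ee^2h^2\le60h^2$.
\end{proof}

\subsection{Properties of the residuals}

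\begin{lem}\label{lem:residual}
Let $\vx,\vc\in\mathbb{C}^n$ with $\rho(\vc)>0$. Then $W=(|\va^*\vx|^2-|\va^*\vc|^2)/\rho(\vc)$ has the law of $\sigma U-(1-\sigma)V$ for some $\sigma\in[0,1]$. Consequently, $W$ has a density bounded by one, $\EE\,\ee^{|W|/4}\le2$, and $\EE|W|^j\le\EE U^j$ for $j\ge1$.
\end{lem}

\begin{proof}
Changing the phase of $\vc$ does not change $W$, so assume $\vx^*\vc\ge0$. Then $\rho(\vc)=\|\vx-\vc\|\|\vx+\vc\|$, and the unit vectors
\[
\vu=\frac{\vx-\vc}{\|\vx-\vc\|},\qquad\vv=\frac{\vx+\vc}{\|\vx+\vc\|}
\]
have a real inner product. Therefore $\vp=(\vv+\vu)/2$ and $\vq=(\vv-\vu)/2$ are orthogonal, and $\|\vp\|^2+\|\vq\|^2=1$. Two applications of the identity $|f|^2-|g|^2=\Re\big(\overline{(f-g)}(f+g)\big)$ give
\[
W=\Re\big(\overline{\va^*\vu}\;\va^*\vv\big)=|\va^*\vp|^2-|\va^*\vq|^2.
\]
This proves the first claim, with $\sigma=\|\vp\|^2$.

One of $\sigma$ and $1-\sigma$ is at least $1/2$, and the corresponding summand has a density bounded by one. Adding an independent variable preserves this bound. For an increasing convex function $\varphi$ on $[0,\infty)$,
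\[
\EE\varphi(|W|)\le\EE\varphi\big(\sigma U+(1-\sigma)V\big)\le\EE\varphi(U).
\]
Take $\varphi(u)=\ee^{u/4}$ and $\varphi(u)=u^j$.
\end{proof}

\subsection{Concentration of the gradient}

\begin{lem}\label{lem:gradient}
Let $\vx,\vz,\vw\in\mathbb{C}^n$ be fixed unit vectors, and let $\epsilon\ge2500\,m^{-1/3}$. The vector $\vxi(\vz)$ in \eqref{eq:xi} satisfies
\[
\PP\Big(2\big|\Re(\vw^*\vxi(\vz))\big|>\epsilon\,\dist(\vx,\vz)\Big)\le\ee^{-\sqrt{m\epsilon}/50}.
\]
\end{lem}

\begin{proof}
If $\rho(\vz)=0$, then $\vxi(\vz)=\mvec{0}$, so assume $\rho(\vz)>0$. For a unit vector $\vb$ we have $\EE[|\va^*\vb|^2\va\va^*]=4(I+\vb\vb^*)$. Indeed, by unitary invariance we may take $\vb$ to be the first coordinate vector. The matrix is then diagonal, with first entry $\EE U^2=8$ and remaining diagonal entries $\EE[UV]=4$. It follows that $\EE\nabla d_A(\vz)=8m(\vz-\vx\vx^*\vz)$, that is,
\[
\vxi(\vz)=-\frac1{8m}\big(\nabla d_A(\vz)-\EE\nabla d_A(\vz)\big).
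\]
With $W_k$ as in \eqref{eq:W}, put $Y_k=W_k(\vz)\,\Re(\vw^*\va_k\va_k^*\vz)$ and $X_k=(Y_k-\EE Y_k)/32$. Then, by \eqref{eq:rho},
\begin{equation}\label{eq:sum}
2\big|\Re(\vw^*\vxi(\vz))\big|
=\frac{16\rho(\vz)}m\Big|\sum_{k=1}^mX_k\Big|
\le\frac{32\dist(\vx,\vz)}m\Big|\sum_{k=1}^mX_k\Big|.
\end{equation}
We have $|Y_k|\le|W_k(\vz)|\,|\va_k^*\vw|\,|\va_k^*\vz|$. H\"older's inequality with exponents $2,4,4$ and Lemma \ref{lem:residual} give
\[
\EE|Y_k|^j\le\EE U^{2j}=4^j(2j)!\le16^j(j!)^2.
\]
Centering multiplies the $j$th absolute moment by at most $2^j$, so $\EE|X_k|^j\le(j!)^2$. Apply Lemma \ref{lem:heavy} with $h=\sqrt{m\epsilon}/50\ge m^{1/3}$. Except with probability $\ee^{-h}$, we get $|\sum_kX_k|\le60m\epsilon/2500\le m\epsilon/32$. Substituting this into \eqref{eq:sum} proves the lemma.
\end{proof}

\section{Conclusions}
The COPER guarantee of Bakhshizadeh, Maleki and Jalali follows from two properties of the normalized residuals: a bounded density and a bounded exponential moment. The first term in its failure probability is the number of codewords times an estimate of the volume of a ball. One additional moment calculation gives their guarantee for GD-COPER. These arguments do not close the gap between the numbers of measurements required by the two guarantees.

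\end{document}
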